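\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ts}{\tilde\sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diag}{diag}

\title{The minimax rate of high-resolution signal recovery via generalized sampling and functional principal components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a function from $q$ noisy low-resolution measurements and $n$ noisy training signals observed at resolution $p$. The GS-FPCA method of Gataric fits the measurements by least squares, using $m$ empirical principal components. We prove a sharper error bound for this method, which holds for sub-Gaussian training distributions and does not require $n\geq p$. For Gaussian models of rank $m$, we then determine the minimax error up to absolute constants, at all noise levels. Let $c$ be the cosine of the angle between the signal and sampling spaces. At unit training signal-to-noise ratio, the required training size is of order $p+\sqrt{mq}/c^2$, whereas the earlier guarantee needs $mp/c^4$. A split-sample version of GS-FPCA attains the minimax rate, and the original version provably does not. Finally, we show that choosing the number of components from the data removes the eigenvalue gap assumption.
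\end{abstract}

\section{Introduction}

Let $\cH:=\mathcal{L}_2(D;\bC)$ for a compact Euclidean domain $D$, and write $Q_{\cV}$ for the orthogonal projection onto a closed subspace $\cV$. Fix an orthonormal basis $\{\varphi_\ell\}_{\ell\in\mathbb{N}}$ of $\cH$ and sampling functions $\psi_1,\ldots,\psi_q$. Put $\cG_p:=\mathrm{span}\{\varphi_1,\ldots,\varphi_p\}$ and $\cF_q:=\mathrm{span}\{\psi_1,\ldots,\psi_q\}$, where $q\leq p$. The task is to estimate $f\in\cH$ from two sources of data:
\begin{itemize}
\item[(i)] the low-resolution measurements
\[
b=Sf+\sigma W\in\bC^q,\qquad Sf:=(\langle f,\psi_k\rangle)_{k=1}^q;
\]
\item[(ii)] the high-resolution training set
\[
Y_i=Q_{\cG_p}F_i+\ts Z_i\in\cG_p,\qquad i=1,\ldots,n,
\]
where each $F_i$ is drawn from an unknown probability measure $P$ on $\cH$.
\end{itemize}
The variables $W,F_i,Z_i$ are independent. The vectors $W$ and $Z_i$ are \emph{standard Gaussian}, meaning that the real and imaginary parts of their coordinates are independent, centered and Gaussian with variance $1/2$.

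Gataric \cite{Gat} introduced this problem together with the GS-FPCA estimator $\hat f$. It performs generalized sampling (GS) in the affine space given by the mean and the first $m$ functional principal components of the training set. Let $\mu$, $\lambda_1\geq\lambda_2\geq\cdots$ and $\phi_1,\phi_2,\ldots$ be the mean, eigenvalues and eigenfunctions of $P$, and let $\cE_m:=\mathrm{span}\{\phi_1,\ldots,\phi_m\}$. The main theorem of \cite{Gat} assumes that $P$ is Gaussian, that $\lambda_m-\lambda_{m+1}$ is large enough, and that $n\geq p\geq p_0$. For orthonormal $\psi_k$ and a fixed confidence level, it has the form
\begin{equation}\label{eq:old}
\|\hat f-f\|\leq\frac{\|Q_{\cE_m^\perp}(f-\mu)\|+\tilde\epsilon\,\|f-\mu\|+\text{mean error}+\text{noise term}}{1-\sin\angle(\cE_m,\cF_q)-\tilde\epsilon},
\end{equation}
where $\tilde\epsilon$ is of order
\[
\sqrt m\,\max_{j\leq m}\|Q_{\cG_p^\perp}\phi_j\|+\frac{\lambda_1+\ts^2}{\lambda_m-\lambda_{m+1}}\sqrt{\frac{mp}{n}}.
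\]

In this paper we improve \eqref{eq:old} and find the limit of any such improvement in the low-rank model. Theorem~\ref{thm:main} concerns the same estimator. It replaces $1-\sin\angle$ by $\cos\angle$, and it removes the factor $\sqrt m$, the dependence on $\lambda_1$, Gaussianity and the condition $n\geq p$. Its main feature is that a poor angle amplifies only a $q$-dimensional part of the $p$-dimensional training noise. Theorem~\ref{thm:split} reduces this part further by splitting the training set.

Theorem~\ref{thm:minimax} shows that the resulting bound is optimal. Suppose that $P$ is Gaussian of rank $m$ with $\lambda_m\geq\lambda$, that $\cos\angle(\cE_m,\cF_q)\geq c$, and that $f\in\cE_m\subseteq\cG_p$ has norm at most $\rho$. Under the mild restrictions listed in that theorem, the squared minimax error is of order $\min\{\rho^2,\Psi\}$, where
\begin{equation}\label{eq:Psi}
\Psi:=\rho^2p\tau^2+(\sigma^2+\rho^2\tau^2)\,\frac{m}{c^2}\Bigl(1+\frac{q\tau^2}{c^2}\Bigr),
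\qquad \tau^2:=\frac{\nu}{n},\qquad \nu:=\frac{\ts^2(\lambda+\ts^2)}{\lambda^2}.
\end{equation}
Table~\ref{tab:n} compares the training sizes that the different guarantees require. In addition, Proposition~\ref{prop:fail} shows that the original estimator can be inconsistent when the split estimator is consistent, and Theorem~\ref{thm:gapfree} gives a guarantee without an eigenvalue gap.

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
Guarantee & Order of the training size $n$\\ \hline
Bound \eqref{eq:old}, from \cite{Gat} & $(1+\ts^2/\lambda)^2\,mp/c^4$\\
Sharp GS bound combined with an optimal $\sin\Theta$ bound & $m+\nu p/c^2$\\
Theorem~\ref{thm:main} & $m+\nu(p+q/c^2)$\\
Theorem~\ref{thm:split}, optimal by Theorem~\ref{thm:minimax} & $m+\nu(p+\sqrt{mq}/c^2)$\\ \hline
\end{tabular}
\caption{Training size needed to guarantee a small fixed relative error when $\sigma=0$ and $P$ has rank $m$ with all nonzero eigenvalues equal to $\lambda$.}
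\label{tab:n}
\end{table}

\subsection{Motivation and relation to previous work}

When the reconstruction space is known, the error of GS is governed by the secant of one angle, and this constant is sharp \cite{AHP}. The same constant governs state estimation with reduced models \cite{MPPY,Binev}. Recent work controls it by randomizing the measurements \cite{FS}. Here the measurements are fixed and the space is learned, so the question is how the angle interacts with the estimation error of principal component analysis (PCA).

That estimation error is well understood by itself. In the rank-$m$ model, the optimal $\sin\Theta$ error is of order $\tau\sqrt p$ \cite{CMW}; see also \cite{CZ}. There are bounds under relative gaps \cite{JW}, bounds for enlarged empirical eigenspaces \cite{HMNP}, and bounds on the projection error that avoid gap conditions \cite{RCR,RW}. Inserting an error of size $\tau\sqrt p$ into the GS inequality gives $\rho\tau\sqrt p/c$, which is the second row of Table~\ref{tab:n}. To go further, we control the error of the empirical eigenspace after a fixed low-rank operator is applied to it. Estimates of this type for linear and bilinear forms appear in \cite{KL16,Wang}. Our proof splits the data matrix along the row space of its leading block, as in \cite{Paul,CZ,HMNP}, and expands the eigenvector equation in a series, as in \cite{LW}.

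Least squares on estimated components is an errors-in-variables regression, so it is biased towards zero. Sample splitting is a known remedy. It goes back to split-sample instrumental variables \cite{AK} and has been applied to regressions on estimated coefficients in \cite{AM,Schur}. The factor $\sqrt q$ in Table~\ref{tab:n} has a counterpart in the identification threshold for many weak instruments \cite{MS}. Lower bounds for other regression problems with noisy covariates are given in \cite{Meza,DPR}, and the sample complexity of learning linear reconstruction maps is studied in \cite{Alberti,Holler}. These works have different observation models or losses. We are not aware of an earlier determination of the minimax rate for the data (i)--(ii).

Sections~\ref{sec:gs} and \ref{sec:fpca} contain the estimates that we need for GS and for functional PCA. Section~\ref{sec:main} states the reconstruction theorems, and Section~\ref{sec:disc} describes what remains open. All proofs are in Appendix~\ref{app}.

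\section{Generalized Sampling (GS)}\label{sec:gs}

After rescaling $b$ and $\sigma$, we may assume that $\|S\|\leq1$. For a finite-dimensional subspace $\cV\subset\cH$, define
\[
c_S(\cV):=\inf\{\|Sv\|:v\in\cV,\ \|v\|=1\},\qquad c_S(\{0\}):=1.
\]
If the $\psi_k$ are orthonormal, then $c_S(\cV)=\cos\angle(\cV,\cF_q)$. If they satisfy $r_1\|x\|\leq\|\sum_kx_k\psi_k\|\leq r_2\|x\|$, then rescaling by $r_2$ gives $c_S(\cV)\geq(r_1/r_2)\cos\angle(\cV,\cF_q)$. Our upper bounds use nothing else about $S$, so they also cover sampling with a frame.

\subsection{Generalized sampling with random noise}

The following version of the GS inequality of \cite{AHP} separates a part $h$ of the approximation error, of which only the measured portion $Sh$ is amplified.

\begin{lemma}\label{lem:gs}
Let $c_S(\cV)>0$ and $x\in\cH$, and let $\tilde f$ minimize $\|b-Sg\|$ over $g\in x+\cV$. If $f=g+r+h$ with $g\in x+\cV$, then
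\[
\|\tilde f-f\|\leq\|h\|+\frac{\|r\|+\|Sh\|+\sigma\|Q_{S\cV}W\|}{c_S(\cV)}.
\]
If $\dim\cV\leq m$ and $\cV$ is independent of $W$, then $\|Q_{S\cV}W\|\leq\sqrt m+\sqrt t$ with probability at least $1-e^{-t}$.
\end{lemma}

The noise term here has order $\sigma\sqrt m$, whereas \cite[Theorem 2]{Gat} states $\sigma\sqrt{m/q}$. The factor $q^{-1/2}$ cannot hold when each measurement has noise variance $\sigma^2$. To see this, take $\psi_k=\varphi_k$, $\ts=0$, $f\in\cG_m$, and a centered Gaussian $P$ with support $\cG_m$. For all $q\geq m$ and $n>m$, the error of GS-FPCA is then exactly $\sigma\|(W_1,\ldots,W_m)\|$. As $n\to\infty$, however, \eqref{eq:old} tends to its noise term. All our comparisons therefore refer to \eqref{eq:old} with a noise term of order $\sigma\sqrt m$.

\section{Functional Principal Component Analysis (FPCA)}\label{sec:fpca}

Let $F\sim P$ satisfy $\bE\|F\|^2<\infty$, and let $\Sigma$ be its covariance operator. We assume throughout that $P$ is \emph{sub-Gaussian}: for some $K$ and every $g\in\cH$, the sub-Gaussian Orlicz norm of $\mathrm{Re}\langle F-\mu,g\rangle$ is at most $K$ times its standard deviation. Gaussian measures satisfy this with an absolute $K$. The letter $C$ and the symbols $\lesssim$, $\asymp$ refer to constants that depend only on $K$.

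Fix $m\leq q$ with $m<p$. The training data depend on $P$ through $Q_{\cG_p}F$, which has mean $\mu_p:=Q_{\cG_p}\mu$ and covariance $\Sigma_p:=Q_{\cG_p}\Sigma Q_{\cG_p}$. Let $(\lambda_j^p,\phi_j^p)_{j=1}^p$ be the ordered eigenpairs of $\Sigma_p$ on $\cG_p$, and let $\cE_m^p:=\mathrm{span}\{\phi_1^p,\ldots,\phi_m^p\}$. The min-max principle gives $\lambda_j^p\leq\lambda_j$, and so
\begin{equation}\label{eq:approx}
\bE\|Q_{(\cE_m^p)^\perp}(F-\mu_p)\|^2=\sum_{j>m}\lambda_j^p+\bE\|Q_{\cG_p^\perp}F\|^2\leq\sum_{j>m}\lambda_j+\bE\|Q_{\cG_p^\perp}F\|^2.
\end{equation}
We state our results in terms of $\cE_m^p$. The next lemma converts them to statements about $\cE_m$, with explicit constants and for every $p$.

\begin{lemma}\label{lem:galerkin}
Suppose that $\lambda_m>\lambda_{m+1}$, and put
\[
\eta_p:=\|Q_{\cG_p^\perp}Q_{\cE_m}\|\leq\sqrt m\max_{j\leq m}\|Q_{\cG_p^\perp}\phi_j\|,\qquad
\beta_p:=\eta_p\Bigl(1+\frac{\lambda_{m+1}^{1/2}\|\Sigma^{1/2}Q_{\cG_p^\perp}\|}{\lambda_m-\lambda_{m+1}}\Bigr).
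\]
Then $\lambda_m^p\geq(1-\eta_p^2)\lambda_m$ and $c_S(\cE_m^p)\geq c_S(\cE_m)-\beta_p$. Moreover, for all $f\in\cH$,
\[
\|Q_{(\cE_m^p)^\perp}(f-\mu_p)\|\leq\|Q_{\cE_m^\perp}(f-\mu)\|+\beta_p\|f-\mu\|+\|Q_{\cG_p^\perp}\mu\|.
\]
\end{lemma}

\subsection{Directional error of the empirical principal components}

Let $\hat\mu_p:=n^{-1}\sum_iY_i$ and $\hat\Sigma:=n^{-1}\sum_i(Y_i-\hat\mu_p)(Y_i-\hat\mu_p)^*$. Denote the eigenvalues of $\hat\Sigma$ by $\hat\lambda_1\geq\cdots\geq\hat\lambda_p$, and the span of its first $k$ eigenvectors by $\hat\cE_k^p$. Put
\[
\ell_+:=\lambda_m^p+\ts^2,\qquad\ell_-:=\lambda_{m+1}^p+\ts^2,\qquad\gamma:=1-\ell_-/\ell_+.
\]
We assume that $\ell_+>0$, and call $\gamma$ the relative gap. Fix a confidence parameter $t\geq1$, and for $d\geq m$ define
\begin{equation}\label{eq:eps}
v_d:=\frac1n\Bigl\{\sum_{j>m}\lambda_j^p+(m+t)\lambda_{m+1}^p+(d+t)\ts^2\Bigr\},\qquad
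\epsilon_d:=\frac{C_0}{\gamma}\sqrt{\frac{v_d}{\ell_+}}.
\end{equation}
Here $C_0$ is a sufficiently large constant depending only on $K$, and $\epsilon_d$ is used only when $\gamma>0$. We also need the seminorm
\[
\|g\|_\star^2:=\sum_{j\leq m}\frac{\ell_+}{\lambda_j^p+\ts^2}\,|\langle g,\phi_j^p\rangle|^2\leq\|g\|^2.
\]

\begin{lemma}\label{lem:pca}
Suppose that
\begin{equation}\label{eq:cond}
\gamma>0,\qquad n\geq C_0(m+t),\qquad\epsilon_p\leq1.
\end{equation}
Let $L$ be a fixed linear map defined on $\cG_p$, with $\|L\|\leq1$ and rank at most $d$, where $d\geq m$. With probability at least $1-5e^{-t}$, there are a linear map $T:\cE_m^p\to\cG_p\ominus\cE_m^p$ and a vector $z\in\cG_p\ominus\cE_m^p$ such that
\begin{equation}\label{eq:graph}
\hat\mu_p+\hat\cE_m^p=\{\mu_p+z+u+Tu:u\in\cE_m^p\}
\end{equation}
and
\[
\|LTu\|\leq\epsilon_d\|u\|_\star\quad\text{for all }u\in\cE_m^p,\qquad\|Lz\|\leq\epsilon_d\,\gamma\sqrt{\ell_+}.
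\]
\end{lemma}

Equation \eqref{eq:graph} determines $T$ and $z$, so they do not depend on $L$. Taking $L$ to be the identity gives a $\sin\Theta$ bound of size $\epsilon_p$. Taking $L=S$ shows that the measurements see an error of size only $\epsilon_q$.

\section{GS-FPCA reconstruction and its optimal rate}\label{sec:main}

The GS-FPCA estimator of \cite{Gat} is
\begin{equation}\label{eq:est}
\hat f:=\operatorname*{argmin}_{g\in\hat\mu_p+\hat\cE_m^p}\|b-Sg\|.
\end{equation}
For $f\in\cH$, define
\[
R_f:=\|Q_{(\cE_m^p)^\perp}(f-\mu_p)\|+\sigma(\sqrt m+\sqrt t),\qquad M_f:=\|f-\mu\|_\star+\gamma\sqrt{\ell_+}.
\]
If $\mu_p$ and $\cE_m^p$ were known, Lemma~\ref{lem:gs} would give the error bound $R_f/c_S(\cE_m^p)$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:cond}, and suppose that $c:=c_S(\cE_m^p)>\epsilon_q$. With probability at least $1-11e^{-t}$, simultaneously for all $f\in\cH$,
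\[
\|\hat f-f\|\leq\epsilon_pM_f+\frac{\sqrt{1+\epsilon_p^2}}{c-\epsilon_q}\,\bigl(R_f+\epsilon_qM_f\bigr).
\]
\end{theorem}

Since the event does not depend on $f$, the bound applies to any random field, as does \eqref{eq:old}. To compare the two bounds, note that $v_p\leq\ell_-(p+t)/n$, so that
\[
\epsilon_q\leq\epsilon_p\leq C_0\frac{\sqrt{(\lambda_m+\ts^2)(\lambda_{m+1}+\ts^2)}}{\lambda_m^p-\lambda_{m+1}^p}\sqrt{\frac{p+t}{n}}.
\]
Even this crude estimate saves a factor $\sqrt m$ over the stochastic part of $\tilde\epsilon$, and it does not involve $\lambda_1$. Lemma~\ref{lem:galerkin} accounts for the deterministic part of $\tilde\epsilon$. Furthermore, $1-\sin\angle\leq\cos^2\angle$. Thus \eqref{eq:old} needs the whole subspace error to be smaller than the squared cosine, whereas Theorem~\ref{thm:main} compares only the measured part of that error with the cosine itself.

Suppose now that $f=F\sim P$ is independent of the training set and of $W$, and let $\bE_F$ denote expectation over $F$ alone. We have $\bE\|F-\mu\|_\star^2\leq m\ell_+$. If $\epsilon_q\leq c/2$, then \eqref{eq:approx} gives, on the event of the theorem,
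\[
\bE_F\|\hat f-F\|^2\lesssim\frac{1}{c^2}\Bigl\{\sum_{j>m}\lambda_j+\bE\|Q_{\cG_p^\perp}F\|^2+\sigma^2(m+t)\Bigr\}+\frac{m}{\gamma^2}\Bigl(v_p+\frac{v_q}{c^2}\Bigr).
\]
When $\ts=0$, the quantity $nv_p$ is bounded uniformly in $p$, so the training set need not grow with the resolution.

\subsection{GS-FPCA with sample splitting}

Theorem~\ref{thm:main} still requires $\epsilon_q<c$, which is restrictive when $q$ is much larger than $m$. We relax it by first compressing the $q$ measurements to $m$. Given two independent training sets of size $n$, define $\hat f_{\mathrm{split}}$ as follows.
\begin{enumerate}
\item Compute the leading $m$-dimensional empirical eigenspace $\hat\cE'$ of the first set.
\item Choose $H\in\bC^{q\times m}$ with orthonormal columns whose span contains $S\hat\cE'$.
\item Compute $\hat\mu_p$ and $\hat\cE_m^p$ from the second set. Let $\hat f_{\mathrm{split}}$ minimize $\|H^*(b-Sg)\|$ over $g\in\hat\mu_p+\hat\cE_m^p$.
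\end{enumerate}
As with \eqref{eq:est}, the only tuning parameter is $m$.

\begin{theorem}\label{thm:split}
Assume \eqref{eq:cond}. Let $c:=c_S(\cE_m^p)>0$ and $c_*:=c^2/\sqrt{c^2+4\epsilon_q^2}$, and suppose that $\epsilon_m\leq c_*/2$. With probability at least $1-21e^{-t}$, simultaneously for all $f\in\cH$,
\[
\|\hat f_{\mathrm{split}}-f\|\leq\epsilon_pM_f+\frac{3}{c_*}\bigl(R_f+\epsilon_mM_f\bigr).
\]
\end{theorem}

The condition $\epsilon_q\lesssim c$ has thus become $\sqrt{\epsilon_m\epsilon_q}\lesssim c$.

\subsection{The minimax rate}

Write $N(x,\Omega)$ for the law of $x+\Omega^{1/2}g$, where $g$ is standard Gaussian. Given $c,\lambda,\rho>0$, let $\mathcal{P}$ be the set of pairs $(P,f)$ such that $P=N(0,\Sigma)$, the operator $\Sigma$ has rank $m$, and
\[
\lambda_m\geq\lambda,\qquad\cE_m\subseteq\cG_p,\qquad c_S(\cE_m)\geq c,\qquad f\in\cE_m,\qquad\|f\|\leq\rho.
\]
The minimax error $r_*$ is the infimum of those $r$ for which some estimator $\tilde f=\tilde f(b,Y_1,\ldots,Y_n)$ satisfies $\mathbb{P}(\|\tilde f-f\|\leq r)\geq0.9$ for all $(P,f)\in\mathcal{P}$. The estimator may depend on $m,c,\lambda,\rho,\sigma$ and $\ts$.

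We assume that the restriction of $S$ to $\cG_p$ has $q$ singular values in $[1/2,1]$. For orthonormal $\psi_k$, this says that $\cos\angle(\cF_q,\cG_p)\geq1/2$, that is, the training resolution captures the sampling functions. It then holds for every basis $\{\varphi_\ell\}$ once $p$ is large enough.

\begin{theorem}\label{thm:minimax}
Let $S$ be as above. Suppose that $2\leq m\leq q\leq p/2$, $0<c\leq1/4$, $\rho^2\geq\lambda$ and $n\geq Cm$, where $C$ is a sufficiently large absolute constant. Then, for all $\sigma\geq0$ and $\ts>0$,
\[
r_*^2\asymp\min\{\rho^2,\Psi\},
\]
where $\Psi$ is defined in \eqref{eq:Psi} and the implied constants are absolute. If $\Psi/\rho^2$ is below a small absolute constant, the rate is attained by $\hat f_{\mathrm{split}}$, computed from two halves of the training set. Otherwise it is attained by the zero estimator.
\end{theorem}

The term $\rho^2p\tau^2$ is the cost of learning the high-resolution components, and it does not involve the angle. In the second term, the training noise acts as extra measurement noise of variance $\rho^2\tau^2$. The factor $1+q\tau^2/c^2$ is the cost of finding which $m$ combinations of the $q$ measurements carry the signal.

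The next result shows that the estimator \eqref{eq:est} does not attain this rate.

\begin{proposition}\label{prop:fail}
Let $\psi_k=\varphi_k$, $\sigma=0$ and $P=N(0,\lambda Q_{\cE})$, where $\cE\subseteq\cG_p$ has dimension $m$ and $\|Su\|=c\|u\|$ for all $u\in\cE$, with $c>0$. There is an absolute constant $C_1$ such that, if
\[
\min\{n,q\}\geq C_1m,\qquad\lambda\geq C_1\ts^2,\qquad q\tau^2\geq C_1c^2,\qquad p\tau^2\leq1/C_1,
\]
then with probability at least $0.9$ we have $\|\hat f-f\|\geq\|f\|/2$ for all $f\in\cE$ with $\|f\|^2\geq C_1\lambda$.
\end{proposition}

For example, fix $m$, $\lambda$, $\ts$ and $\|f\|$ as in the proposition. Let $q\to\infty$ with $p=2q$, $c=q^{-1/4}$ and $n\asymp q^{5/4}$. The relative error of $\hat f$ stays above $1/2$, while that of $\hat f_{\mathrm{split}}$ is $O(q^{-1/8})$.

\subsection{GS-FPCA without an eigenvalue gap}

In the numerical experiments of \cite{Gat}, the smallest singular value of the system matrix is used to guide the choice of $m$. A formal version of this rule makes the gap assumption unnecessary. Fix a threshold $c_0>0$, and let
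\[
\hat m:=\max\{k\in\{0,\ldots,m\}:c_S(\hat\cE_k^p)\geq c_0\}.
\]
Let $\hat f_{\mathrm{ad}}$ be the estimator \eqref{eq:est} with $\hat m$ components. If eigenvalues are tied, $\cE_m^p$ may be any leading $m$-dimensional eigenspace of $\Sigma_p$.

\begin{theorem}\label{thm:gapfree}
Suppose that $n\geq C_0(m+t)$ and $c_S(\cE_m^p)\geq2c_0$. With probability at least $1-4e^{-t}$, for all $f\in\cH$ and all $\vartheta>\lambda_{m+1}^p+\ts\sqrt{v_p}/c_0+v_p/c_0^2$,
\[
\|\hat f_{\mathrm{ad}}-f\|\leq\frac{1}{c_0}\Bigl\{C\sqrt\vartheta\,\bigl(1+\|(\Sigma_p+\vartheta I)^{-1/2}(f-\mu_p)\|\bigr)+\sigma(\sqrt m+\sqrt t)\Bigr\}.
\]
\end{theorem}

For $F\sim P$, we have
\[
\vartheta\,\bE\|(\Sigma_p+\vartheta I)^{-1/2}(F-\mu_p)\|^2\leq m\vartheta+\sum_{j>m}\lambda_j+\bE\|Q_{\cG_p^\perp}F\|^2.
\]
Take $\ts=0$, $t=m$ and $n\geq C_0m/c_0^2$. The lower limit for $\vartheta$ is then at most $Cm^{-1}\sum_{j>m/2}\lambda_j$. Hence, with probability at least $1-4e^{-m}$,
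\[
\bE_F\|\hat f_{\mathrm{ad}}-F\|^2\lesssim\frac{1}{c_0^2}\Bigl\{\sum_{j>m/2}\lambda_j+\bE\|Q_{\cG_p^\perp}F\|^2+\sigma^2m\Bigr\}.
\]
The training size here depends neither on the resolution nor on the spectrum.

\section{Discussion and future work}\label{sec:disc}

In the low-rank model, the resolution and the angle contribute separate terms to the required training size, and Theorem~\ref{thm:minimax} identifies both. This optimality statement has limits. It concerns exact rank $m\geq2$, signals in $\cG_p$, a worst-case $f$ and a fixed confidence level. Theorems~\ref{thm:main}, \ref{thm:split} and \ref{thm:gapfree} allow an eigenvalue tail, but we do not claim that their dependence on it is optimal. In particular, Theorem~\ref{thm:gapfree} does not separate $p$ from the angle when $\ts>0$.

Two further questions are whether sparsity of the components can replace $p$ in \eqref{eq:Psi} while leaving the other terms unchanged, and how much sample splitting gains at practical problem sizes. We have not optimized the constants or carried out numerical experiments.

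\appendix
\section{Proofs of theoretical results}\label{app}

We use the following result of Koltchinskii and Lounici \cite[Theorem 9]{KL17}. Let $\zeta_1,\ldots,\zeta_n$ be i.i.d.\ centered sub-Gaussian vectors in a finite-dimensional space, with covariance $\Omega$. For $t\geq1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:KLo}
\Bigl\|\frac1n\sum_i\zeta_i\zeta_i^*-\Omega\Bigr\|\leq C\bigl(\sqrt{\|\Omega\|x}+x\bigr),\qquad x:=\frac{\tr\Omega+t\|\Omega\|}{n}.
\end{equation}
The complex case follows from the real one. Indeed, $|\langle\zeta,u\rangle|^2=(\mathrm{Re}\langle\zeta,u\rangle)^2+(\mathrm{Re}\langle\zeta,\mathrm{i}u\rangle)^2$, and the real covariance has the same trace as $\Omega$ and no larger norm.

We also use three standard facts about a standard Gaussian matrix $G$ with $k$ columns; see, e.g., \cite{Ver,BGL}.
\begin{itemize}
\item[(G1)] A function of $G$ that is $1$-Lipschitz in the Frobenius norm exceeds its mean by more than $\sqrt t$ with probability at most $e^{-t}$.
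\item[(G2)] If $\|L\|\leq1$ and $L$ has rank at most $d$, where $d\geq k$, then $\bE\|LG\|^4\leq Cd^2$.
\item[(G3)] If $G$ has $d\geq Ck$ rows, then its singular values lie in $[\frac34\sqrt d,2\sqrt d]$ with probability at least $1-e^{-6}$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:gs}]
The case $\cV=\{0\}$ is immediate. Otherwise, let $S_\cV^+$ be the pseudoinverse of $S|_\cV$. It has norm $1/c_S(\cV)$ and vanishes on $(S\cV)^\perp$. For any $g\in x+\cV$,
\begin{equation}\label{eq:ls}
\tilde f=g+S_\cV^+(b-Sg).
\end{equation}
Therefore $\tilde f-f=-(I-S_\cV^+S)r-h+S_\cV^+(Sh+\sigma W)$. The operator $S_\cV^+S$ is a projection different from $0$ and $I$, so $\|I-S_\cV^+S\|=\|S_\cV^+S\|\leq1/c_S(\cV)$ by \cite{Szyld}. This proves the first claim. The second follows from (G1) and $\bE\|Q_{S\cV}W\|^2\leq m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:galerkin}]
Write $Q:=Q_{\cG_p}$, $Q':=Q-Q_{\cE_m^p}$, $U:=(\phi_1,\ldots,\phi_m)$ and $\Lambda:=\diag(\lambda_1,\ldots,\lambda_m)$. Since $\Sigma_p\succeq\lambda_mQUU^*Q$ and $U^*QU\succeq(1-\eta_p^2)I$, we have $\lambda_m^p\geq(1-\eta_p^2)\lambda_m$.

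From $\Sigma U=U\Lambda$ and $Q'\Sigma Q=Q'\Sigma Q'$ we obtain
\[
(Q'U)\Lambda-(Q'\Sigma Q')(Q'U)=Q'\Sigma(I-Q)U.
\]
Moreover, $\|Q'\Sigma^{1/2}\|^2=\|Q'\Sigma Q'\|=\lambda_{m+1}^p\leq\lambda_{m+1}$. Taking norms gives
\[
(\lambda_m-\lambda_{m+1})\|Q'U\|\leq\lambda_{m+1}^{1/2}\|\Sigma^{1/2}(I-Q)\|\,\eta_p.
\]
The spaces $\cE_m$ and $\cE_m^p$ have equal dimension, so
\[
\|Q_{\cE_m}-Q_{\cE_m^p}\|=\|(I-Q_{\cE_m^p})U\|\leq\eta_p+\|Q'U\|\leq\beta_p.
\]
For an $m$-dimensional $\cV$, the number $c_S(\cV)$ is the $m$th singular value of $SQ_\cV$. The remaining claims now follow from Weyl's inequality and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pca}]
In this proof the constants $C$ do not depend on $C_0$, which is chosen last. Steps 1 and 2 use only $n\geq C_0(m+t)$, and we reuse them for Theorem~\ref{thm:gapfree}.

\emph{Step 1: decomposition of the sample covariance.} The indices $1$ and $2$ refer to the blocks $\cE_m^p$ and $\cG_p\ominus\cE_m^p$. The covariance of $Y_i$ is block diagonal, with blocks $\Gamma\succeq\ell_+I$ and $\Gamma'\preceq\ell_-I$. Let $X_1$ and $X_2$ be the blocks of the matrix with columns $Y_i-\mu_p$. Then $X_2=R+\ts Z$, where the columns of $R$ are the second blocks of $Q_{\cG_p}(F_i-\mu)$, and $Z$ is standard Gaussian and independent of $(X_1,R)$. Let $\mathbf 1\in\bC^n$ be the vector of ones, and put $\Pi:=I-\mathbf 1\mathbf 1^*/n$ and $\bar x_j:=X_j\mathbf 1/n$.

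Put $s^2:=\lambda_{m+1}^p+(m+t)^{-1}\sum_{j>m}\lambda_j^p$. Consider the vectors
\[
\zeta_i:=\pm(1,\ \Gamma^{-1/2}X_{1,i},\ R_i/s),
\]
where $X_{1,i}$ and $R_i$ are the $i$th columns and the signs are independent and uniform. If $s=0$, then $R=0$ and we omit the last block. These vectors are centered and sub-Gaussian. Their covariance is block diagonal, with norm $1$ and trace at most $1+2m+t$. By \eqref{eq:KLo}, with probability at least $1-e^{-t}$, their empirical second moment is within $\omega:=C\sqrt{(m+t)/n}$ of this covariance. This event depends only on $(X_1,R)$, and $\omega\leq1/8$ for large $C_0$. Reading off the blocks gives
\begin{equation}\label{eq:blocks}
\begin{gathered}
\|\Gamma^{-1/2}\bar x_1\|\leq\omega,\qquad\|R\mathbf 1/n\|\leq s\omega,\\
\|\Gamma^{-1/2}\hat\Sigma_{11}\Gamma^{-1/2}-I\|\leq2\omega,\qquad\|R\Pi X_1^*\Gamma^{-1/2}/n\|\leq2s\omega.
\end{gathered}
\end{equation}
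Note that $s\omega\leq C\sqrt{v_m}$.

On this event, define
\[
B_1:=\hat\Sigma_{11}^{1/2},\qquad V:=\frac{\Pi X_1^*B_1^{-1}}{\sqrt n},\qquad B_2:=\frac{X_2V}{\sqrt n},\qquad N_2:=\frac{X_2(\Pi-VV^*)X_2^*}{n}.
\]
The columns of $V$ are orthonormal and orthogonal to $\mathbf 1$, and $X_1\Pi=\sqrt nB_1V^*$. Hence
\begin{equation}\label{eq:decomp}
\hat\Sigma=BB^*+\begin{pmatrix}0&0\\0&N_2\end{pmatrix},\qquad B:=\begin{pmatrix}B_1\\B_2\end{pmatrix},\qquad0\preceq N_2\preceq\hat\Sigma_{22}.
\end{equation}
By \eqref{eq:blocks}, both $\|B_1^{-1}\Gamma^{1/2}\|$ and $\|B_1\Gamma^{-1/2}\|$ are at most $2$. Setting $J:=RV/\sqrt n$, $G:=ZV$ and $g:=Z\mathbf 1/\sqrt n$, we get
\begin{equation}\label{eq:B2}
B_2=J+\frac{\ts G}{\sqrt n},\qquad\|J\|\leq4s\omega,\qquad\bar x_2=\frac{R\mathbf 1}{n}+\frac{\ts g}{\sqrt n}.
\end{equation}
The variables $X_1$, $R$ and $Z(\Pi-VV^*)$ determine $N_2$. Conditionally on them, $G$ and $g$ are independent and standard Gaussian, because they are the components of $Z$ along orthonormal directions that are orthogonal to the range of $\Pi-VV^*$.

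Apply (G1) and (G2) to the matrix $(G,g)$, and apply \eqref{eq:KLo} to the columns of $X_2$, noting that $\tr\Gamma'+t\ell_-\leq nv_p$. Since $\hat\Sigma_{22}=X_2X_2^*/n-\bar x_2\bar x_2^*$, outside a further event of probability $2e^{-t}$ we have
\begin{equation}\label{eq:global}
\|B_2\|+\|\bar x_2\|\leq C\sqrt{v_p},\qquad\|\hat\Sigma_{22}-\Gamma'\|\leq\Delta:=C\bigl(\sqrt{\ell_-v_p}+v_p\bigr).
\end{equation}
By interlacing, and because $BB^*$ has rank $m$,
\begin{equation}\label{eq:eig}
\hat\lambda_m\geq(1-2\omega)\ell_+,\qquad\hat\lambda_{m+1}\leq\|N_2\|\leq\ell_-+\Delta.
\end{equation}

\emph{Step 2: a series for the eigenvectors.} Let $k\leq m$ satisfy $\hat\lambda_k>\|N_2\|$. Let $\hat U$ contain the first $k$ eigenvectors of $\hat\Sigma$, and put $\hat\Lambda:=\diag(\hat\lambda_1,\ldots,\hat\lambda_k)$ and $O:=B^*\hat U\hat\Lambda^{-1/2}$. By \eqref{eq:decomp}, the eigenvector equation reads
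\[
\hat U_1\hat\Lambda=B_1O\hat\Lambda^{1/2},\qquad\hat U_2\hat\Lambda=B_2O\hat\Lambda^{1/2}+N_2\hat U_2.
\]
Iterating the second equation gives
\begin{equation}\label{eq:series}
\hat U_1=B_1O\hat\Lambda^{-1/2},\qquad\hat U_2=\sum_{j\geq0}N_2^jB_2O\hat\Lambda^{-j-1/2}.
\end{equation}
Also, $\hat U^*\hat\Sigma\hat U=\hat\Lambda$ gives $O^*O=I-\hat\Lambda^{-1/2}\hat U_2^*N_2\hat U_2\hat\Lambda^{-1/2}$. Consequently,
\begin{equation}\label{eq:U2}
(1-\|\hat U_2\|^2)I\preceq O^*O\preceq I,\qquad\|\hat U_2\|\leq\frac{\|B_2\|\,\hat\lambda_k^{1/2}}{\hat\lambda_k-\|N_2\|}.
\end{equation}

\emph{Step 3: use of the gap.} The assumption $\epsilon_p\leq1$ says that $v_p\leq\gamma^2\ell_+/C_0^2$. For large $C_0$, this gives $\Delta\leq\gamma\ell_+/4$. We also have $\omega\leq\gamma/8$. If $\gamma\geq1/2$, this follows from $n\geq C_0(m+t)$. If $\gamma<1/2$, it follows from $v_p\geq(m+t)\ell_-/n\geq(m+t)\ell_+/(2n)$. By \eqref{eq:eig},
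\[
\hat\lambda_m\geq(1-\gamma/4)\ell_+,\qquad\|N_2\|\leq(1-3\gamma/4)\ell_+\leq\varrho\hat\lambda_m,\qquad\varrho:=1-\gamma/2.
\]
Take $k=m$ in Step 2. Then $\|\hat U_2\|\leq C/C_0\leq1/2$, so $O$ is invertible and $\|O^{-1}\|\leq2$. Thus \eqref{eq:graph} holds with $T:=\hat U_2\hat U_1^{-1}$ and $z:=\bar x_2-T\bar x_1$. By \eqref{eq:series},
\begin{equation}\label{eq:T}
TB_1=\sum_{j\geq0}N_2^jB_2\,O\hat\Lambda^{-j}O^{-1}.
\end{equation}
Put $\bar N:=N_2/\|N_2\|$, with $\bar N:=0$ if $N_2=0$, and $\bar N^0:=I$. From \eqref{eq:B2} and \eqref{eq:T},
\[
\|LTB_1\|\leq\frac4\gamma\|J\|+\frac{2\ts}{\sqrt n}\,\Phi(G),\qquad\Phi(G):=\sum_{j\geq0}\varrho^j\|L\bar N^jG\|.
\]
Condition as in Step 1, so that $\bar N$ is fixed. The function $\Phi$ is $(2/\gamma)$-Lipschitz. Each $L\bar N^j$ has norm at most $1$ and rank at most $d$, so $\bE\Phi(G)\leq C\sqrt d/\gamma$ by (G2). By (G1), outside an event of probability $2e^{-t}$, both $\Phi(G)\leq C\sqrt{d+t}/\gamma$ and $\|Lg\|\leq C\sqrt{d+t}$. It follows that
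\[
\|LT\Gamma^{1/2}\|\leq2\|LTB_1\|\leq\frac{C\sqrt{v_d}}{\gamma},\qquad
\|Lz\|\leq\|L\bar x_2\|+\omega\|LT\Gamma^{1/2}\|\leq C\sqrt{v_d}.
\]
Since $\|\Gamma^{-1/2}u\|=\|u\|_\star/\sqrt{\ell_+}$, the lemma follows once $C_0\geq C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:pca} with $(L,d)=(I,p)$ and with $(L,d)=(S,q)$. For $u\in\cE_m^p$, we have $\|S(u+Tu)\|\geq(c-\epsilon_q)\|u\|$ and $\|u+Tu\|^2\leq(1+\epsilon_p^2)\|u\|^2$. Hence
\[
c_S(\hat\cE_m^p)\geq\frac{c-\epsilon_q}{\sqrt{1+\epsilon_p^2}}.
\]
Given $f$, put $u:=Q_{\cE_m^p}(f-\mu_p)$, so that $\|u\|_\star=\|f-\mu\|_\star$. Write $f=g+r+h$ with
\[
g:=\mu_p+z+u+Tu,\qquad r:=Q_{(\cE_m^p)^\perp}(f-\mu_p),\qquad h:=-z-Tu.
\]
Then $g\in\hat\mu_p+\hat\cE_m^p$, $\|h\|\leq\epsilon_pM_f$ and $\|Sh\|\leq\epsilon_qM_f$. Lemma~\ref{lem:gs} completes the proof. None of the three events used depends on $f$.
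\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Let $Q_0$ be the orthogonal projection onto $S\cE_m^p$. Apply Lemma~\ref{lem:pca} to the first training set, with $(L,d)=(Q_0S,m)$ and with $(L,d)=(S,q)$. With probability at least $1-10e^{-t}$, the space $\hat\cE'$ is the graph of a map $T'$ satisfying $\|Q_0ST'\|\leq\epsilon_m\leq c/2$ and $\|ST'\|\leq\epsilon_q$.

On this event, the map $x\mapsto Sx+Q_0ST'x$ from $\cE_m^p$ to $S\cE_m^p$ is bounded below by $c/2$, and is therefore bijective. Given a nonzero $u\in\cE_m^p$, let $x$ be the preimage of $Su$, so that $\|x\|\leq2\|Su\|/c$. The vector
\[
y:=S(x+T'x)=Su+(I-Q_0)ST'x
\]
lies in the range of $H$. It satisfies $\langle Su,y\rangle=\|Su\|^2$ and $\|y\|^2\leq(1+4\epsilon_q^2/c^2)\|Su\|^2$. Hence
\[
\|H^*Su\|\geq\frac{|\langle Su,y\rangle|}{\|y\|}\geq c_*\|u\|.
\]
Conditionally on the first training set, $H^*b=H^*Sf+\sigma H^*W$ consists of $m$ measurements, and $H^*W$ is standard Gaussian. Apply Theorem~\ref{thm:main} to the second training set, with $H^*S$ in place of $S$ and $m$ in place of $q$. The prefactor in that theorem is at most $2\sqrt2/c_*\leq3/c_*$.
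\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, upper bound]
Apply Theorem~\ref{thm:split} with $t=6$ and training sets of size $\lfloor n/2\rfloor$. For $(P,f)\in\mathcal{P}$, we have $v_d\asymp d\ts^2/n$ and $\gamma=\lambda_m/(\lambda_m+\ts^2)$. The function $x\mapsto(x+\ts^2)/x^2$ is decreasing, so $\epsilon_d^2\lesssim d\tau^2$. Also, $\ts^2/n\leq\lambda\tau^2\leq\rho^2\tau^2$. Therefore
\[
\epsilon_dM_f\leq\epsilon_d\rho+C_0\sqrt{v_d}\lesssim\rho\tau\sqrt d,\qquad R_f\lesssim\sigma\sqrt m,\qquad\frac{1}{c_*^2}\lesssim\frac{1}{c^2}\Bigl(1+\frac{q\tau^2}{c^2}\Bigr).
\]
In particular, $\epsilon_p^2+\epsilon_m^2/c_*^2\lesssim\Psi/\rho^2$. If $\Psi/\rho^2$ is below a small absolute constant, the hypotheses of Theorem~\ref{thm:split} hold. The squared error is then at most $C\Psi$ with probability at least $1-21e^{-6}>0.9$. Otherwise, the zero estimator has squared error at most $\rho^2\lesssim\min\{\rho^2,\Psi\}$.
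\end{proof}

For the lower bound we need two lemmas. We write $\KL$ for the Kullback--Leibler divergence and $\TV$ for the total variation distance. We use Pinsker's inequality $\TV^2\leq\KL/2$ and the formula $\KL(N(x,s^2I)\,\|\,N(x',s^2I))=\|x-x'\|^2/s^2$.

\begin{lemma}\label{lem:kl}
\textup{(a)} If $\Omega,\Omega'\succeq s^2I$, then $\KL(N(0,\Omega)\,\|\,N(0,\Omega'))\leq\|\Omega-\Omega'\|_{\mathrm F}^2/s^4$.

\textup{(b)} Let $\Omega=s^2I+\lambda BB^*$ and $\Omega'=s^2I+\lambda B'B'^*$, where $B$ and $B'$ have the same size and $s^2\geq\ts^2/2$. Then
\[
n\KL(N(0,\Omega)\,\|\,N(0,\Omega'))\leq8\tau^{-2}(1+\|B\|+\|B'\|)^2\|B-B'\|_{\mathrm F}^2.
\]
\end{lemma}

\begin{proof}
The divergences in the two directions add up to
\[
\tr(\Omega^{-1}\Omega'+\Omega'^{-1}\Omega-2I)=\|\Omega^{-1/2}(\Omega-\Omega')\Omega'^{-1/2}\|_{\mathrm F}^2,
\]
which proves (a). For (b), represent the two laws as mixtures of $N(\sqrt\lambda B\xi,s^2I)$ and $N(\sqrt\lambda B'\xi,s^2I)$ over a standard Gaussian $\xi$. By convexity, the divergence is at most $\lambda\|B-B'\|_{\mathrm F}^2/s^2$. By (a), it is also at most $\lambda^2(\|B\|+\|B'\|)^2\|B-B'\|_{\mathrm F}^2/s^4$. Use the first bound if $\lambda\geq\ts^2$, and the second otherwise.
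\end{proof}

\begin{lemma}\label{lem:sdpi}
Let $a\sim N(0,\alpha^2I)$, and let $X$ have conditional law $M_a$ given $a$. Put $y^\pm:=\pm\delta a+s_0g$, where $g$ is standard Gaussian and independent of $(a,X)$. Then
\[
\TV\bigl((X,y^+),(X,y^-)\bigr)^2\leq\frac{2\delta^2\alpha^2}{s_0^2}\,\bE\KL(M_a\|M_0).
\]
\end{lemma}

\begin{proof}
We use the decay of entropy along the Ornstein--Uhlenbeck semigroup \cite[Theorem 5.2.1 and Proposition 5.5.1]{BGL}. It states that, if $\xi$ is independent of $g$ and $0\leq\varrho\leq1$, then the laws satisfy
\[
\KL(\sqrt\varrho\,\xi+\sqrt{1-\varrho}\,g\,\|\,g)\leq\varrho\KL(\xi\|g).
\]
Apply this to the conditional law of $\pm a/\alpha$ given $X$, with $\varrho:=\delta^2\alpha^2/(\delta^2\alpha^2+s_0^2)$, and average over $X$. In terms of mutual information, we obtain
\[
I(X;y^\pm)\leq\varrho\,I(X;a)\leq\varrho\,\bE\KL(M_a\|M_0).
\]
By Pinsker's inequality, the law of $(X,y^\pm)$ is within $\{\varrho\,\bE\KL(M_a\|M_0)/2\}^{1/2}$ of the product of its marginals. This product is the same for both signs, so the triangle inequality finishes the proof.
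\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, lower bound]
Below, $\kappa\in(0,1)$ is a sufficiently small absolute constant.

\emph{Step 1: reductions.} Put $\cK:=\cG_p\cap\ker S$ and $\cV:=\cG_p\ominus\cK$. These spaces have dimensions $p-q$ and $q$. Let $b':=Q_\cV f+\sigma W'$, with $W'$ standard Gaussian in $\cV$. For $f\in\cG_p$, one can simulate $b$ by adding to $Sb'$ independent Gaussian noise with covariance $\sigma^2(I-SQ_\cV S^*)$. We may therefore give the estimator $b'$ instead of $b$.

We use measures of the form $P=N(0,\lambda BB^*)$ with $B:\bC^m\to\cG_p$. Since $\|Sx\|\geq\|Q_\cV x\|/2$ on $\cG_p$, such a measure meets the conditions in $\mathcal{P}$ if
\begin{equation}\label{eq:admissible}
\|Bx\|\geq\|x\|\quad\text{and}\quad\|Q_\cV Bx\|\geq2c\|Bx\|\qquad\text{for all }x\in\bC^m.
\end{equation}

We apply Assouad's method \cite{Tsy} in the following form. Consider pairs $(P,f)$ indexed by $h\in\{-\delta,\delta\}^k$ and by a nuisance parameter $A$, whose distribution does not depend on $h$. Suppose that:
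\begin{itemize}
\item with probability at least $0.99$ over $A$, all the pairs belong to $\mathcal{P}$;
\item $U^*f=\rho'h$ for a fixed isometry $U:\bC^k\to\cK$, where $\rho':=\rho/5$;
\item changing one coordinate of $h$ moves the law of the data, averaged over $A$, by at most $1/4$ in total variation.
\end{itemize}
Then
\begin{equation}\label{eq:assouad}
r_*^2\geq\rho'^2k\delta^2/4.
\end{equation}
Indeed, take $h$ uniform, and estimate its signs by those of $\mathrm{Re}(U^*\tilde f)$. Each sign is wrong with probability at least $3/8$. The number of wrong signs is at most $\min\{k,\|\tilde f-f\|^2/(\rho'\delta)^2\}$. If $\tilde f$ has error at most $r$ with probability at least $0.9$ throughout $\mathcal{P}$, then $3k/8\leq r^2/(\rho'\delta)^2+0.11k$. This implies \eqref{eq:assouad}.

In each construction below, $\delta^2\leq1/k$, so that $\|h\|\leq1$.

\emph{Step 2: the resolution term.} Take $k=p-q$, $\delta^2=\kappa\min\{\tau^2,1/k\}$, and orthonormal vectors $e_1,\ldots,e_m\in\cV$. Put
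\[
B:=(e_1+Uh,e_2,\ldots,e_m),\qquad f:=\rho'(e_1+Uh).
\]
Then $\|Q_\cV Bx\|=\|x\|\leq\|Bx\|\leq\sqrt2\|x\|$, so \eqref{eq:admissible} holds. The law of $b'$ does not depend on $h$. By Lemma~\ref{lem:kl}(b), changing one coordinate of $h$ gives a divergence of at most $C\delta^2/\tau^2\leq C\kappa$ between the laws of the training set. Hence
\begin{equation}\label{eq:lb1}
r_*^2\gtrsim\min\{\rho^2,\rho^2p\tau^2\}.
\end{equation}

\emph{Step 3: a family with a poor angle.} From now on, $k=m-1$. Fix a unit vector $e\in\cV$, and let $\cV'$ be its orthogonal complement in $\cV$, of dimension $q-1\geq k$. Put $s:=\max\{\sigma/\rho',\tau\}$, so that $\rho'^2s^2\asymp\sigma^2+\rho^2\tau^2$. Set $\theta:=0$ if $\sigma\geq\rho'\tau$, and $\theta:=1$ otherwise. For $A:\bC^k\to\cV'$, define
\begin{equation}\label{eq:family}
B:=(e-\theta Ah,\ U+A),\qquad f:=\rho'B\binom1h=\rho'\bigl(e+Uh+(1-\theta)Ah\bigr).
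\end{equation}
Thus $h$ affects only $b'$ when $\theta=0$, and only the training set when $\theta=1$.

We claim that $(P,f)\in\mathcal{P}$ whenever the $k$ singular values of $A$ lie in $[4c,16c]$. First, $\|A\|\leq4$ gives $\|f\|^2\leq18\rho'^2\leq\rho^2$. Next, for $x=(x_1,x')$ we have the orthogonal decomposition
\[
Bx=x_1e+Ux'+A(x'-\theta x_1h),
\]
so $\|Bx\|\geq\|x\|$. Finally, $\|x'\|\leq|x_1|+\|A(x'-\theta x_1h)\|/(4c)$. By the Cauchy--Schwarz inequality and $c\leq1/4$,
\[
\|Bx\|^2=\|Q_\cV Bx\|^2+\|x'\|^2\leq\Bigl(2+\frac{1}{16c^2}\Bigr)\|Q_\cV Bx\|^2\leq\frac{\|Q_\cV Bx\|^2}{4c^2}.
\]
This proves the claim.

Now let $A$ be $4c$ times a fixed isometry, and let $\delta^2=\kappa\min\{s^2/c^2,1/k\}$. Changing one coordinate of $h$ gives a divergence of at most $Cc^2\delta^2/s^2\leq C\kappa$. This follows from the Gaussian shift formula if $\theta=0$, and from Lemma~\ref{lem:kl}(b) if $\theta=1$. Hence
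\begin{equation}\label{eq:lb2}
r_*^2\gtrsim\min\{\rho^2,(\sigma^2+\rho^2\tau^2)m/c^2\}.
\end{equation}

\emph{Step 4: the term involving $q$.} It remains to prove
\begin{equation}\label{eq:lb3}
r_*^2\gtrsim\min\{\rho^2,(\sigma^2+\rho^2\tau^2)mq\tau^2/c^4\},
\end{equation}
since the sum of the right-hand sides of \eqref{eq:lb1}, \eqref{eq:lb2} and \eqref{eq:lb3} is at least $\min\{\rho^2,\Psi\}$.

If $q\tau^2>1$, then \eqref{eq:lb1} implies \eqref{eq:lb3}. If $q\leq Cm$, then \eqref{eq:lb2} implies \eqref{eq:lb3}: either $m\tau^2\geq c^2$, in which case $r_*\gtrsim\rho$, or $q\tau^2/c^2\leq C$. We may thus assume that $q\tau^2\leq1$ and that $q/m$ exceeds a large absolute constant.

Use the family \eqref{eq:family}, and let $A$ have independent $N(0,\alpha^2)$ entries in an orthonormal basis of $\cV'$, where
\[
\alpha^2:=\frac{64c^2}{q-1},\qquad\delta^2:=\kappa\min\Bigl\{\frac{s^2q\tau^2}{c^4},\frac1k\Bigr\}.
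\]
By (G3), the singular values of $A$ lie in $[4c,16c]$ with probability at least $0.99$. By (G2), $\bE\|A\|^4\leq Cc^4$.

Let $h^+$ and $h^-$ differ only in coordinate $j$, where they equal $\delta$ and $-\delta$. Let $a$ be the $j$th column of $A$. Then $Ah^\pm=w\pm\delta a$, where $w$ depends only on the other columns, and $\|w\|,\|a\|\leq\|A\|$. We reveal these other columns, which can only increase the total variation distance. By Jensen's inequality, it suffices to bound the mean of the squared conditional distance by $C\kappa$.

\emph{Case $\theta=0$.} Apart from pure noise, $b'$ is equivalent to $\pm\delta a+sg$. Apply Lemma~\ref{lem:sdpi} with $X$ equal to the training set. By Lemma~\ref{lem:kl}(b), averaging over all of $A$,
\begin{equation}\label{eq:info}
\bE\KL(M_a\|M_0)\leq C\tau^{-2}\,\bE\bigl[(1+\|A\|)^2\|A\|^2\bigr]\leq Cc^2/\tau^2.
\end{equation}
The mean squared distance is therefore at most $C\delta^2c^4/(qs^2\tau^2)\leq C\kappa$.

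\emph{Case $\theta=1$.} Here $s=\tau$, and the law of $b'$ depends on neither $h$ nor $A$. Write
\[
Y_i=\sqrt\lambda\,\xi_i(e-Ah)+\sqrt\lambda\,(U+A)\xi_i'+\ts Z_i,
\]
with independent standard Gaussian $\xi_i\in\bC$ and $\xi_i'\in\bC^k$. The coordinate $x_i:=\langle Y_i,e\rangle$ has law $N(0,\lambda+\ts^2)$ for all $h$ and $A$. Put $\chi:=\lambda/(\lambda+\ts^2)$. Given $x_i$, the variable $\sqrt\lambda\,\xi_i$ has law $N(\chi x_i,\lambda(1-\chi))$. So the training set can be generated as
\[
Y_i=x_ie-\chi x_iAh+\frac{\ts}{\sqrt2}Z_i'+X_i,
\]
where $Z_i'$ and $X_i$ take values in the orthogonal complement of $e$ in $\cG_p$, the vector $Z_i'$ is standard Gaussian, and
\[
X_i\sim N\Bigl(0,\frac{\ts^2}{2}I+\lambda\tilde B_h\tilde B_h^*\Bigr),\qquad\tilde B_h:=\bigl(\sqrt{1-\chi}\,Ah,\ U+A\bigr).
\]
All the variables $x_i,Z_i',X_i$ are independent given $A$.

Reveal $X=(X_i)_{i=1}^n$ as well, and condition on $x=(x_i)_{i=1}^n$. Apart from pure noise, the remaining data are equivalent to
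\[
y=Ah+s_0g\in\cV',\qquad s_0^2:=\frac{\ts^2}{2\chi^2\|x\|^2}.
\]
The variable $s_0$ is independent of $A$, and $\bE s_0^{-2}=2/\tau^2$. We pass from $h^+$ to $h^-$ in two stages.

First, replace $h^+$ by $h^-$ in $y$ only. Setting $a$ to zero changes $\tilde B_{h^+}$ by at most $2\|a\|$ in the Frobenius norm, so \eqref{eq:info} also holds for the present $X$. By Lemma~\ref{lem:sdpi}, the mean squared distance for this stage is at most $C\delta^2c^4/(q\tau^4)\leq C\kappa$.

Second, replace $h^+$ by $h^-$ in the law of $X$, now conditioning on all of $A$. Since $\lambda(1-\chi)=\chi\ts^2$, the covariance of $X_i$ changes by $2\delta\chi\ts^2(wa^*+aw^*)$. By Lemma~\ref{lem:kl}(a), the divergence for this stage is at most $64n\chi^2\delta^2\|A\|^4$. As $n\chi^2\leq\tau^{-2}$, its mean is at most
\[
C\delta^2c^4/\tau^2\leq C\kappa q\tau^2\leq C\kappa.
\]

In both cases, the total variation distance is at most $C\sqrt\kappa\leq1/4$. Now \eqref{eq:assouad} gives \eqref{eq:lb3}.
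\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Take $t=6$, and use the notation from the proof of Lemma~\ref{lem:pca}. The constants below do not depend on $C_1$. We have $\tau^2\asymp\ts^2/(n\lambda)$ and $J=0$, and \eqref{eq:cond} holds for large $C_1$. Lemma~\ref{lem:pca}, with $L=I$ and $L=S$, gives
\[
\|T\|\leq1,\qquad\|z\|\leq C\sqrt\lambda,\qquad\|Sz\|\leq C\tau\sqrt{q\lambda}.
\]
By \eqref{eq:eig}, $\|N_2\|/\hat\lambda_m\leq C(\ts^2/\lambda+p\tau^2)\leq C/C_1$. Apply the concentration argument of Step 3 of that proof to the terms with $j\geq1$ in \eqref{eq:T}, now with $\varrho=C/C_1$. Outside an event of probability $e^{-6}$,
\[
\Bigl\|STB_1-\frac{\ts}{\sqrt n}SG\Bigr\|\leq\frac{C}{C_1}\,\ts\sqrt{\frac qn}.
\]
The space $\cF_q\cap\cE^\perp$ has dimension at least $q-m\geq q/2$. By (G3), outside another event of probability $e^{-6}$,
\[
\|SGx\|\geq\|Q_{\cF_q\cap\cE^\perp}Gx\|\geq\sqrt q\,\|x\|/2\qquad\text{for all }x.
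\]
Since $\|B_1\|\leq C\sqrt\lambda$, it follows that $\|STu\|\gtrsim\tau\sqrt q\,\|u\|$ on $\cE$. Together with $\|T\|\leq1$ and $c\leq\tau\sqrt{q/C_1}$, this gives $c_S(\hat\cE_m^p)\gtrsim\tau\sqrt q$. Taking $g=z$ in \eqref{eq:ls}, we obtain
\[
\|\hat f\|\leq\|z\|+\frac{c\|f\|+\|Sz\|}{c_S(\hat\cE_m^p)}\leq C\sqrt\lambda+\frac{C\|f\|}{\sqrt{C_1}}\leq\frac{\|f\|}{2}.
\]
The total failure probability is at most $12e^{-6}<0.1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gapfree}]
Work on the event from Step 1 of the proof of Lemma~\ref{lem:pca}, which has probability at least $1-3e^{-t}$. Note that $c_0\leq1/2$. The condition on $\vartheta$ gives
\[
\Delta\leq C\vartheta,\qquad\omega\ts^2\leq C\ts\sqrt{v_p}\leq C\vartheta,\qquad\hat\lambda_{m+1}\leq\|N_2\|\leq\ts^2+C\vartheta.
\]
Suppose that $k\leq m$ and $\hat\lambda_k=\ts^2+y$, where $y/\vartheta$ exceeds a sufficiently large constant. By \eqref{eq:global} and \eqref{eq:U2},
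\[
\|\hat U_2\|\leq\frac{C\sqrt{v_p}\,(\ts+\sqrt y)}{y}\leq Cc_0\Bigl(\frac\vartheta y+\sqrt{\frac\vartheta y}\Bigr)\leq\frac{c_0}{2}.
\]
Every unit vector $x\in\hat\cE_k^p$ then satisfies $\|Sx\|\geq2c_0(1-c_0/2)-c_0/2\geq c_0$, so $k\leq\hat m$. Combining this with the bound on $\hat\lambda_{m+1}$, we get
\begin{equation}\label{eq:discard}
\hat\lambda_{\hat m+1}\leq\ts^2+C\vartheta.
\end{equation}

Next we compare $\hat\Sigma$ with $\Sigma_p$ up to an additive error, in the spirit of \cite{RCR}. Let $x=x_1+x_2\in\cG_p$ be a unit vector. We have $\hat\Sigma_{21}=B_2B_1$ and $\|B_1x_1\|\leq2(\|\Sigma_p^{1/2}x\|+\ts)$. By \eqref{eq:blocks} and \eqref{eq:global},
\begin{align*}
\langle\hat\Sigma x,x\rangle&\geq(1-2\omega)\bigl(\|\Sigma_p^{1/2}x\|^2+\ts^2\bigr)-\Delta-C\sqrt{v_p}\,\bigl(\|\Sigma_p^{1/2}x\|+\ts\bigr)\\
&\geq\ts^2+\tfrac12\|\Sigma_p^{1/2}x\|^2-C\vartheta.
\end{align*}
If $x\perp\hat\cE_{\hat m}^p$, then \eqref{eq:discard} gives $\|\Sigma_p^{1/2}x\|^2\leq C\vartheta$. Let $\hat Q$ be the projection onto the orthogonal complement of $\hat\cE_{\hat m}^p$ in $\cH$. Since $\Sigma_p$ vanishes on $\cG_p^\perp$, we conclude that
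\[
\|\hat Q(\Sigma_p+\vartheta I)^{1/2}\|\leq C\sqrt\vartheta.
\]
Moreover, by \eqref{eq:blocks} and \eqref{eq:global},
\[
\|(\Sigma_p+\vartheta I)^{-1/2}(\hat\mu_p-\mu_p)\|^2\leq\omega^2(1+\ts^2/\vartheta)+\|\bar x_2\|^2/\vartheta\leq C.
\]
Therefore $r:=\hat Q(f-\hat\mu_p)$ satisfies
\[
\|r\|\leq C\sqrt\vartheta\,\bigl(1+\|(\Sigma_p+\vartheta I)^{-1/2}(f-\mu_p)\|\bigr).
\]
The space $\hat\cE_{\hat m}^p$ is independent of $W$, and $c_S(\hat\cE_{\hat m}^p)\geq c_0$ by construction. Lemma~\ref{lem:gs} with $h=0$ completes the proof.
\end{proof}

\end{document}
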